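# Double Selection Can Fail Where the Standardized Debiased Lasso Works

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voltarelli and Oliveira showed that, after standardization, the debiased lasso is asymptotically normal under moment, sparsity and population restricted eigenvalue conditions. We show that this guarantee cannot be extended to post-double-selection based on the same standardized lasso. Our examples satisfy their hypotheses, have polynomial dimension and independent light-tailed errors, and cover the usual range of penalties. With two relevant controls and Rademacher errors, double selection converges to $1/13$ when the true coefficient is zero. If the outcome error is Gaussian instead, it can still fail to be $\sqrt n$-consistent. When both errors have densities comparable to $(1-x^2)^{\alpha-1}$ on $[-1,1]$ and the penalties are of order $\sqrt{\log p/n}$, its worst-case bias is $(s/n)^{\alpha/(1+\alpha)}$ up to powers of $\log p$. The sparsity threshold is then $n^{1/2-1/(2\alpha)}$ up to logarithms, whereas the debiased lasso only needs $s=o(\sqrt n/\log p)$. In the same class of models, adding Gaussian noise during selection restores validity for $s=o(\sqrt n/\log^2p)$.

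**Keywords:** Double selection · Debiased lasso · Restricted eigenvalues · Lower bounds

## 1 Introduction

Two procedures dominate inference on one coefficient of a sparse linear model. The debiased lasso [6, 12, 15] adds a one-step correction to the lasso. Post-double-selection [2] runs one lasso for the regressor of interest and one for the response, and then fits least squares on the union of the selected controls. Under classical hypotheses, both have the same Gaussian limit when the sparsity satisfies $s=o(\sqrt n/\log p)$.

Voltarelli and Oliveira [13] recently weakened the hypotheses for the first procedure. Once the columns are standardized, finite moments and a population restricted eigenvalue condition at the true supports can replace sub-Gaussian tails and bounded spectra. The covariance may even be singular. They compare their conditions with those of double selection, whose theory bounds the sparse eigenvalues of the sample Gram matrix, but they make no claim about that estimator.

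Extending their theorem to double selection would be a natural improvement. Their sparsity condition loses a power of $n$ because of enlarged penalties, and refitting is the usual way to undo shrinkage. We show that this extension is false, and we measure by how much. We work in a subclass of their models with independent sub-Gaussian errors. Our contributions are the following.

- For any range of penalties between a constant times $\sqrt{\log n/n}$ and $o(1)$, double selection can be inconsistent with two relevant controls. With a Gaussian outcome error and a two-valued treatment error, it can still miss the $\sqrt n$ rate.
- For a family of bounded error laws indexed by $\alpha>0$, and penalties of order $\sqrt{\log p/n}$, we find its worst-case bias up to logarithms. No sparsity level $s\ge2$ guarantees validity for uniform errors. For $\alpha>1$ the sharp sparsity exponent is $1/2-1/(2\alpha)$.
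- Perturbing the two responses by Gaussian noise, in the selection step only, repairs the method at the cost of one logarithm.

The closest positive results are those of Belloni and Chernozhukov [1] and of Belloni, Chernozhukov and Hansen [2]. Both assume sparse eigenvalue bounds, which our examples violate. Bellec and Zhang [3] use Stein's identity to bound the size of the lasso model under a restricted eigenvalue condition, for Gaussian noise. Our upper bound adapts their idea to other laws, and our examples show that no bound of the same order holds for all bounded noise. The closest negative result we know is that of Wüthrich and Zhu [14], where double selection is biased in finite samples because relevant controls are omitted. In our examples every relevant control is selected.

Several ingredients are borrowed. Forcing the lasso to use an irrelevant variable correlated with two relevant ones goes back to Zhao and Yu [16]. Penalized indicators of single observations are known to soft-threshold the residuals [8]. The bias we obtain is a form of Berkson's selection bias [4]. Randomized responses were used for selective inference by Tian and Taylor [10].

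Section 2 fixes notation, Section 3 defines the estimators and Section 4 discusses the assumptions. Section 5 states the results and Section 6 describes the examples. The proofs are in Appendix A.

## 2 Definitions and notation

### 2.1 Basic notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The support of a vector $b$ is $S(b)$, the canonical basis vectors are $e_i$, and $\mathbf 1$ is the all-ones vector. "With high probability" means with probability tending to one. The letters $c,C$ denote positive constants that do not depend on $n$.

The restricted eigenvalue $\mathrm{re}(A,S,w)$ is the largest $k\geq 0$ such that $x^TAx\ge k^2\|x_S\|_2^2$ whenever $\|x_{S^c}\|_1\le w\|x_S\|_1$.

For $\alpha>0$, let $\mathcal F_\alpha$ be the set of centered laws on $[-1,1]$ whose density lies between two positive multiples of $(1-x^2)^{\alpha-1}$. The uniform law belongs to $\mathcal F_1$.

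### 2.2 Data standardization

The data matrix is $X=(D,W)\in\mathbb R^{n\times p}$. Its first column $D$ is the treatment and the columns of $W$ are the controls. Let $\hat\sigma_k$ be the empirical standard deviation of column $k$. The matrices $\tilde X$ and $\tilde W$ are obtained by centering each column and dividing it by $\hat\sigma_k$, with constant columns set to zero. We write $\tilde\Sigma_n=\tilde X^T\tilde X/n$, and $\bar\Sigma$ for the population correlation matrix.

## 3 Double selection and the debiased lasso

We consider the model
$$Y=\tau D+W\beta+\epsilon,\qquad D=W\pi+v, \tag{1}$$
where $\tau$ is the parameter of interest. In the original scale, the standardized lasso of a response $y$ on the controls minimizes
$$\frac1{2n}\|y-\gamma\mathbf 1-Wb\|_2^2+\lambda\sum_k\hat\sigma_k|b_k| \tag{2}$$
over $(\gamma,b)$.

Solve (2) for $y=D$ with penalty $\lambda_D$, and for $y=Y$ with penalty $\lambda_Y$. Let $P$ be the orthogonal projection onto the span of $\mathbf 1$ and the controls selected by either solution. The double selection estimator and its remainder are
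$$\check\tau=\frac{D^T(I-P)Y}{D^T(I-P)D},\qquad R=\check\tau-\tau-\frac{\langle v,\epsilon\rangle}{\|v\|_2^2}.$$
We refer to $R$ as the bias. Under the assumptions below, $R=o_p(n^{-1/2})$ implies
$$\sqrt n(\check\tau-\tau)\xrightarrow{d}\mathcal N(0,\sigma_\epsilon^2/\sigma_v^2), \tag{3}$$
where $\sigma_v^2$ and $\sigma_\epsilon^2$ are the error variances.

The debiased lasso we compare with is Method 2 of [13]. Let $\hat\beta$ be the lasso of $Y$ on $\tilde X$ with penalty $\lambda$, and let $\hat\theta$ minimize $\frac12\theta^T\tilde\Sigma_n\theta-\theta_1+\lambda_M\|\theta\|_1$. Then
$$\hat\tau^u=\frac1{\hat\sigma_1}\Big(\hat\beta_1+\frac1n\hat\theta^T\tilde X^T(Y-\tilde X\hat\beta)\Big).$$

## 4 Assumptions

We consider a sequence of models with i.i.d. rows, $p=p(n)\ge n$ and $s=s(n)\ge1$. The objects in parentheses do not depend on $n$.

**Assumption 1** ($F_v,F_\epsilon$). The variables $W_1,v_1,\epsilon_1$ are independent. The errors have centered, non-degenerate, sub-Gaussian laws $F_v$ and $F_\epsilon$. Moreover, $|\tau|\le1$, $\mathrm{Var}\langle W_1,\pi\rangle\le1$, and $S=S(\beta)\cup S(\pi)$ has at most $s$ elements.

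This is much stronger than the error conditions of [13], which makes the lower bounds stronger too.

**Assumption 2** ($m,h,k_0$). All coordinates of $X_1$ have positive variance. For an integer $m\ge8$ and all $x\in\mathbb R^p$,
$$\|\langle x,X_1-\mathbb EX_1\rangle\|_{L^m}\le h\,\|\langle x,X_1-\mathbb EX_1\rangle\|_{L^2}.$$
Also, $\mathrm{re}(\bar\Sigma,S_1,7)\ge k_0>0$, where $S_1$ consists of $S$ and the treatment coordinate.

The aperture 7 matters only for the upper bounds. Our examples satisfy the condition for every aperture, with the same $k_0$. By [13, Corollary 1], which rests on [7, Theorem 5.2], Assumption 2 and $s\log p=o(n)$ give a constant $k_1>0$ such that, with high probability,
$$\mathrm{re}(\tilde\Sigma_n,S_1,3)\ge k_1. \tag{4}$$

These assumptions imply Assumptions 1–5 of [13], for both of their methods, whenever $m\ge3r'$ and $s=o(n^{1/2-1/q-1/r}/\log p)$ in their notation. Indeed, the vector $\theta$ with $\bar\Sigma\theta=e_1$ can be taken to represent the variable $\sigma_Dv_1/\sigma_v^2$, where $\sigma_D^2=\mathrm{Var}(D_1)$. It is supported on $S_1$ and has $\theta_1=\sigma_D^2/\sigma_v^2=O(1)$. The restricted eigenvalue condition then gives $\|\theta\|_1=O(\sqrt s)$. Their moment conditions follow from norm equivalence and independence.

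In this subclass the debiased lasso reaches the classical sparsity range. The following statement is a routine variant of [13, Theorem 1], included for comparison.

**Proposition 1.** *Under Assumptions 1 and 2, let $\lambda,\lambda_M\ge C\sqrt{\log p/n}$ be deterministic, with $C$ large enough. If $\sqrt n\,s\lambda\lambda_M\to0$, then $\hat\tau^u$ has the limit (3).*

## 5 Main results

**Theorem 1.** *There is a numerical constant $C_0\ge1$ with the following property. Fix an integer $m\ge8$. Let $s$ be even with $2\le s\le\sqrt n/\log n$, and let*
$$C_0\sqrt{\log n/n}\le\underline\lambda\le\bar\lambda=o(s^{-1/2}).$$
*In each case below there are models satisfying Assumptions 1 and 2, with $\tau=0$ and $n^{8m}\le p\le n^{8m+1}$, in which the conclusion holds uniformly over $\lambda_D,\lambda_Y\in[\underline\lambda,\bar\lambda]$ and over all lasso solutions.*

*(a) If $v_1$ and $\epsilon_1$ are Rademacher, then $\check\tau=\frac1{13}+o_p(1)$.*

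*(b) If $v_1$ is Rademacher and $\epsilon_1$ is standard Gaussian, then*
$$\check\tau=\Big(\frac17+o_p(1)\Big)\sqrt{\frac{s\log(n/s)}n}.$$

*(c) If $F_v,F_\epsilon\in\mathcal F_\alpha$ and $\bar\lambda=O(\underline\lambda)$, then with high probability*
$$c\,(s/n)^{\alpha/(1+\alpha)}\le R\le C\,(s/n)^{\alpha/(1+\alpha)}.$$

The uniformity covers data-driven penalties that fall in the interval. Any fixed multiple of $\sqrt{\log p/n}$ is admissible once $m$ is large. In (a) and (b), every interval centered at $\check\tau$ with length $O_p(n^{-1/2})$ has coverage tending to zero, already for $s=2$.

The next theorem matches (c) up to logarithms when the penalties are of order $\sqrt{\log p/n}$. It also covers *randomized selection*, in which independent $\mathcal N(0,I_n)$ vectors are added to $D$ and $Y$ before solving (2). The final regression uses the original data.

**Theorem 2.** *Under Assumptions 1 and 2, let $\lambda_D,\lambda_Y\in[C_1\sqrt{\log p/n},\bar\lambda]$ be deterministic, where $C_1$ depends only on the error laws. Set*

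*(i) $\chi_n=(s\bar\lambda^2)^{\alpha/(1+\alpha)}\log p$ if $F_v,F_\epsilon\in\mathcal F_\alpha$;*

*(ii) $\chi_n=s\bar\lambda^2\log p$ if both errors are Gaussian, or if selection is randomized.*

*If $\chi_n\to0$, then $R=O_p(\chi_n)$.*

**Corollary 1.** *Let $F_v,F_\epsilon\in\mathcal F_\alpha$ and $\lambda_D=\lambda_Y=C\sqrt{\log p/n}$ with $C$ large. Under Assumptions 1 and 2, the limit (3) holds if*
$$s=o\Big(n^{\frac12-\frac1{2\alpha}}(\log p)^{-2-1/\alpha}\Big).$$
*If $s\ge\max\{2,n^{\frac12-\frac1{2\alpha}}\}$, then (3) fails for some models of polynomial dimension satisfying these assumptions. With randomized selection, (3) holds for $s=o(\sqrt n/\log^2p)$ and all error laws allowed by Assumption 1.*

*Proof.* The positive statements follow from Theorem 2. For the negative one, apply Theorem 1(c) with the largest even sparsity not exceeding $\max\{2,n^{1/2-1/(2\alpha)}\}$. Then $\sqrt nR\ge c$ with high probability, so $\liminf\mathbb P(\check\tau>\tau)>1/2$. ∎

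**Remark 1.** We analyze selection by the standardized lasso. For heteroskedastic data, [2] uses penalty loadings that estimate $(n^{-1}\sum_iW_{ik}^2u_i^2)^{1/2}$, where $u$ is the error of the regression in question. For centered columns and Rademacher errors these ideal loadings equal $\hat\sigma_k$, so (a) covers them. We prove nothing about estimated loadings or about penalties outside the stated range. The examples are worst-case constructions, and we have not optimized the exponent of $p$.

## 6 The examples

Let $G=s/2$, $L=n^{8m}$ and $\eta=n^{-7}$. Define four unit vectors in $\mathbb R^5$:
$$a_+=\tfrac17(4,4,1,0,-4),\qquad c_+=\tfrac17(4,4,1,0,4),$$
$$a_-=\tfrac17(4,-4,0,1,-4),\qquad c_-=\tfrac17(4,-4,0,1,4).$$
Choose two heights according to the case of Theorem 1:

| Case | $H_+$ | $H_-$ |
|---|---|---|
| (a) | $1$ | $1$ |
| (b) | $1$ | $\sqrt{G/n}$ |
| (c) | $1/(2\bar\lambda)$ | $1/(2\bar\lambda)$ |

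In all cases, for large $n$,
$$n^{-1/2}\le H_\pm\le1/(2\bar\lambda)\le\tfrac12\sqrt{n/\log n}. \tag{5}$$

To generate one row, independently draw $U\sim\mathrm{Bernoulli}(1/2)$ and a label $K$ uniform on $[G]\times\{+,-\}\times[L]$. For each $g\in[G]$ take a vector $\xi_g\in\mathbb R^5$, and for each label $k$ take a scalar $Z_k$. Each of their entries is $\sqrt2\,U$ times an independent Rademacher sign.

Block $g$ contains the four controls $\xi_{g1},\xi_{g2},\langle a_+,\xi_g\rangle,\langle a_-,\xi_g\rangle$. It also contains two *families* of controls,
$$W_k=\langle c_\pm,\xi_g\rangle+\eta Z_k+H_\pm(1-U)\mathbf 1_{\{K=k\}},\qquad k=(g,\pm,l),\ l\in[L].$$
Finally,
$$D=\frac1{\sqrt s}\sum_g(\xi_{g1}+\xi_{g2})+v,\qquad Y=\frac1{\sqrt s}\sum_g(\xi_{g1}-\xi_{g2})+\epsilon.$$
Thus $\tau=0$ and $p=1+2s+sL$. In (a) and (b) all controls are bounded by 3.

The members of a family are nearly identical, except that each marks a different rare category. The lasso for $D$ must put total weight of order $\lambda$ on each $+$ family. It spreads this weight over the columns marking rows with large $v_i$. The lasso for $Y$ does the same with the $-$ families and large $\epsilon_i$.

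These weights are too small to harm either lasso fit. With equal heights, however, least squares on the union essentially replaces each error, on the marked rows of a block, by its average over those rows. Both averages are positive, and their product creates the bias.

**Remark 2.** The failure also occurs with a binary treatment and a binary outcome. In (a), take $s=2$ and let $D,Y\in\{-1,1\}$ be conditionally independent given the variables above, with conditional means $(\xi_{11}\pm\xi_{12})/4$. The errors are now heteroskedastic, which [13] allows. They are bounded, conditionally centered, and Rademacher when $U=0$. The proof of (a) applies with signal size $1/4$ and $\|v\|_2^2/n\to7/8$, and gives $\check\tau\to1/11$.

## A Appendix

### A.1 The examples satisfy the assumptions

Let $Q=[e_1,e_2,a_+,c_+,a_-,c_-]\in\mathbb R^{5\times6}$. It has rank five, and its first four columns are independent. Given coefficients $b$ on the controls, let $x_g\in\mathbb R^6$ list those of block $g$ in this order, after summing within each family.

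**Lemma 1.** *The examples satisfy Assumptions 1 and 2, for every aperture, with $h$ and $k_0$ depending only on $m$ and $F_v$.*

*Proof.* Assumption 1 is immediate. For a single row, put $f_g=Qx_g+b_0s^{-1/2}(e_1+e_2)$. Then
$$b_0D+\langle b,W\rangle=b_0v+\Big(\sum_g\langle f_g,\xi_g\rangle+\eta\sum_kb_kZ_k\Big)+(1-U)H_Kb_K,$$
where $k$ runs over labels and $H_K$ is the height attached to $K$. The three terms are uncorrelated, so the variance is at least
$$V=b_0^2\sigma_v^2+\sum_g\|f_g\|_2^2+\eta^2\sum_kb_k^2.$$
By Khintchine's inequality, the first two terms have $L^m$ norm at most $C\sqrt V$. The third has $L^m$ norm at most $\sqrt n\,L^{-1/m}(\sum_kb_k^2)^{1/2}\le\sqrt V$. This proves norm equivalence.

If $y=Qx$, then $x_1=y_1-4y_3-4y_4$ and $x_2=y_2-4y_3+4y_4$. Hence $b_0^2+\|b_S\|_2^2\le CV$. All coordinate variances are bounded above and below, so the restricted eigenvalue bound holds without any cone restriction. ∎

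### A.2 The variables selected by the lasso

From now on $\xi_{gj}$ and $Z_k$ denote columns in $\mathbb R^n$. We collect them in matrices $\Xi\in\mathbb R^{n\times5G}$ and $Z$. Let $I_g^\pm$ be the set of rows with $U_i=0$ whose label lies in family $(g,\pm)$. Its size is binomial with mean $n/(4G)$.

Put $\ell=4\sqrt{\log n/n}$. Let $\mathcal E$ be the event on which the following hold, for both $u=v$ and $u=\epsilon$.

- The labels $K_1,\dots,K_n$ are distinct.
- $\|u\|_2^2\le2n$ and $\|u\|_\infty\le2\sqrt{\log n}$.
- The averages of $u_i$ and of $U_i-\frac12$, and all entries of $\Xi^T\Xi/n-I$, $\Xi^T\mathbf 1/n$ and $\Xi^Tu/n$, are at most $\ell$ in absolute value.
- Each $I_g^+$ has at least 15 rows with $v_i>\frac12$, and each $I_g^-$ has at least 15 rows with $\epsilon_i>\frac12$.

Standard tail bounds and a union bound give $\mathbb P(\mathcal E)\to1$. Since $G\ell\to0$, on $\mathcal E$ we have, for large $n$,
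$$\|\Xi^T\Xi/n-I\|_{\infty\to\infty}=o(1),\qquad \sigma_{\min}([U,\Xi])\ge\sqrt n/2. \tag{6}$$

**Lemma 2.** *On $\mathcal E$, for large $n$, the following holds for every $\lambda\in[\underline\lambda,\bar\lambda]$ and every solution of (2) with $y=D$. In block $g$, the selected controls are exactly $\xi_{g1}$, $\xi_{g2}$, $\langle a_+,\xi_g\rangle$ and the columns $W_{K_i}$ with $i\in T_g^+$. Here, for some $t\in\mathbb R$ and some $|\delta_i|\le n^{-5}$,*
$$T_g^+=\{i\in I_g^+:v_i>t+\delta_i\},\qquad 3\lambda H_+\le\sum_{i\in I_g^+}(v_i-t-\delta_i)_+\le4\lambda H_+. \tag{7}$$
*The same holds for $y=Y$, with $\epsilon,a_-,I_g^-,T_g^-,H_-$ in place of $v,a_+,I_g^+,T_g^+,H_+$.*

*Proof.* Changing the sign of $\xi_{g2}$ and exchanging $\xi_{g3}$ with $\xi_{g4}$ swaps the two problems. We therefore treat $y=D$, write $u=v$, and use only (5) and $\mathcal E$. All bounds are uniform in $g$, $\lambda$ and the solution.

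Put $f_g=Qx_g$, $f_g^0=s^{-1/2}(e_1+e_2)$ and $\psi_i=(1-U_i)H_{K_i}b_{K_i}$. The residual is
$$\hat u=u-\gamma\mathbf 1+\Xi(f^0-f)-\eta Zb-\psi. \tag{8}$$
The KKT conditions state that $\langle\mathbf 1,\hat u\rangle=0$ and $|\langle W_k,\hat u\rangle|\le n\lambda\hat\sigma_k$ for every control. If $b_k\ne0$, then $\langle W_k,\hat u\rangle=n\lambda\hat\sigma_k\,\mathrm{sign}(b_k)$.

Every control has $\hat\sigma_k=1+o(1)$, because it marks at most one row and $H_\pm=o(\sqrt n)$. Comparing the objective with its value at zero gives $\|\hat u\|_2\le\|D\|_2\le(1+\sqrt2+o(1))\sqrt n$ and $\|b\|_1=O(\sqrt n)$. Restricting (8) to the rows with $U_i=1$ and using (6) gives $|\gamma|\le8$.

*Step 1: each family acts as one variable.* Fix a family of either sign, with height $H$ and common part $x^\circ=\langle c_\pm,\xi_g\rangle$. Put $z=\langle x^\circ,\hat u\rangle/n$. Let $\sigma_0$ and $\sigma_1$ be the empirical standard deviations of $x^\circ$ and $x^\circ+He_i$, where $U_i=0$. The latter does not depend on $i$, since $x_i^\circ=0$. Writing $\bar x^\circ$ for the mean of $x^\circ$,
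$$\omega:=\frac{n\lambda(\sigma_1-\sigma_0)}H=\frac{\lambda\big(H(1-1/n)-2\bar x^\circ\big)}{\sigma_0+\sigma_1},\qquad|\omega|\le\frac14+o(1).$$
The term $\eta Z_k$ changes $\langle W_k,\hat u\rangle/n$ and $\hat\sigma_k$ by $O(\eta)$. Some column of the family marks no row, so $|z|\le\lambda\sigma_0+O(\eta)$.

Suppose that the column marking row $i$ has a nonzero coefficient, with sign $\varsigma$. Then $\varsigma(z+H\hat u_i/n)=\lambda\sigma_1+O(\eta)$, and hence $\varsigma\hat u_i\ge\omega-O(n\eta/H)\ge-1$. By (8), also $\varsigma\hat u_i\le|u_i|+|\gamma|$. If the coefficient is zero, then $\hat u_i=u_i-\gamma$.

In both cases $|\hat u_i|=O(\sqrt{\log n})$. Since $H\le1/(2\lambda)$ and $n\lambda^2\ge\log n$, this gives $H|\hat u_i|/n=o(\lambda)$. Every column of the family therefore satisfies $\langle W_k,\hat u\rangle/n=z+o(\lambda)$. In particular, all nonzero coefficients in a family have the same sign.

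*Step 2: a six-variable lasso.* Put $\rho=\Xi^T\hat u/(n\lambda)$, with blocks $\rho_g\in\mathbb R^5$. By Step 1, there are weights $\nu_{gj}=1+o(1)$ such that
$$|(Q^T\rho_g)_j|\le\nu_{gj},\qquad (Q^T\rho_g)_j=\nu_{gj}\,\mathrm{sign}(x_{gj})\ \text{ if }x_{gj}\ne0.$$
As $Q$ has rank five, $\|\rho\|_\infty=O(1)$. Multiply (8) by $\Xi^T/n$, and use $\Xi^T\psi=0$ and (6). This gives
$$\lambda\rho_g=f_g^0+\lambda\Delta_g-Qx_g,\qquad\|\Delta_g\|_\infty\le10\ell/\lambda+o(1)\le40/C_0+o(1).$$
Consequently $x_g$ minimizes
$$\tfrac12\|f_g^0+\lambda\Delta_g-Qx\|_2^2+\lambda\sum_j\nu_{gj}|x_j|. \tag{9}$$

When $\Delta_g=0$ and all weights equal one, (9) is minimized by
$$x^*=\big(s^{-1/2}-5\lambda,\ s^{-1/2}-5\lambda,\ \tfrac72\lambda,\ \tfrac72\lambda,\ 0,\ 0\big).$$
Indeed, the residual is $\lambda(1,1,-1,0,0)$, and $Q^T$ maps it to $\lambda(1,1,1,1,0,0)$.

In general, set $x_5=x_6=0$ and solve the first four KKT equations with positive signs. The solution differs from $x^*$ by $\lambda(O(1/C_0)+o(1))$. For a large numerical $C_0$, its first four entries are positive and the last two KKT inequalities are strict. Since the first four columns of $Q$ are independent, it is the unique minimizer of (9).

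Thus $\xi_{g1}$, $\xi_{g2}$ and $\langle a_+,\xi_g\rangle$ are selected. Neither $\langle a_-,\xi_g\rangle$ nor any member of the $-$ family is selected. The coefficients in the $+$ family are nonnegative and their sum lies in $[3\lambda,4\lambda]$.

*Step 3: allocation within the family.* Now $\sum_i|\psi_i|\le4G\lambda H_+\le s$. Averaging (8) gives $\gamma=O(\ell+G\ell\lambda+\eta\sqrt n+s/n)=o(1)$.

For family $(g,+)$, put $t=\gamma+n(\lambda\sigma_1-z)/H_+$. The KKT condition for the column marking $i\in I_g^+$ reads $u_i-\psi_i\le t+\delta_i$, with equality if $\psi_i>0$. Here $|\delta_i|=O(n\eta/H_+)\le n^{-5}$. Therefore $\psi_i=(u_i-t-\delta_i)_+$.

Suppose that a column marking no row were selected. Then $z=\lambda\sigma_0+O(\eta)$, so $t=\gamma+\omega+o(1)\le1/3$. At least 15 rows would have $\psi_i\ge1/7$, which contradicts $\sum_{i\in I_g^+}\psi_i\le4\lambda H_+\le2$. Hence $\sum_{i\in I_g^+}\psi_i$ is $H_+$ times the total coefficient of the family, and (7) follows. ∎

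### A.3 Least squares on the union

Let $T_g=T_g^+\cup T_g^-$. Let $w_g\in\mathbb R^n$ equal $1/H_\pm$ on $T_g^\pm$ and zero elsewhere. Define
$$[x,y]=\langle x,y\rangle-\sum_g\Big(\sum_{i\in T_g}x_iy_i-\frac{\langle w_g,x\rangle\langle w_g,y\rangle}{\|w_g\|_2^2}\Big). \tag{10}$$
Let $P'$ project onto the selected controls, without the intercept, and put $B(x,y)=x^T(I-P')y$.

**Lemma 3.** *For $x,y\in\{\mathbf 1,v,\epsilon\}$ we have $B(x,y)=[x,y]+O_p(s)$, uniformly over the penalties and solutions.*

*Proof.* We work on $\mathcal E$. Since $c_\pm-a_\pm=\frac87e_5$, the selected controls span the same space as the vectors
$$\xi_{g1},\quad \xi_{g2},\quad \langle a_\pm,\xi_g\rangle,\quad\tfrac87\xi_{g5}+H_\pm e_i+\eta Z_{K_i}\quad(i\in T_g^\pm,\ g\in[G]).$$
With $\eta=0$, the matrix of these vectors has smallest singular value at least $n^{-1/2}$. To see this, use (5) on the rows with $U_i=0$. On the other rows, use (6) and the fact that $e_1,e_2,a_+,a_-,e_5$ is a basis of $\mathbb R^5$.

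The terms in $\eta$ form a matrix of norm $O(\eta n)$. Removing them changes $P'$ by $O(\eta n^{3/2})$ in operator norm, and changes $B(x,y)$ by $o(1)$.

With $\eta=0$, the span is an orthogonal sum $\mathcal V_1\oplus\mathcal V_2$. The space $\mathcal V_1$ consists of the vectors supported on $\bigcup_gT_g$ that are orthogonal to every $w_g$. The space $\mathcal V_2$ is spanned by
$$\xi_{g1},\quad \xi_{g2},\quad \langle a_\pm,\xi_g\rangle,\quad\tfrac87\xi_{g5}+w_g/\|w_g\|_2^2\quad(g\in[G]).$$
If $P_1$ and $P_2$ are the corresponding projections, then $[x,y]=x^T(I-P_1)y$.

The Gram matrix of the generators of $\mathcal V_2$ is at least $cnI$. By (5),
$$|\langle w_g,x\rangle|/\|w_g\|_2^2\le\max\{H_+,H_-\}\,\|x\|_\infty\le\sqrt n.$$
Hence $\|P_2x\|_2^2\le C(\|\Xi^Tx\|_2^2/n+G)$. This bound does not involve the penalties, and it is $O_p(s)$ because $\mathbb E\|\Xi^Tx\|_2^2\le5Gn$. ∎

*Proof of Theorem 1.* By Lemma 2, all relevant controls are selected. Partialling out the intercept gives
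$$\check\tau=\frac{B(v,\epsilon)-B(v,\mathbf 1)B(\mathbf 1,\epsilon)/B(\mathbf 1,\mathbf 1)}{B(v,v)-B(v,\mathbf 1)^2/B(\mathbf 1,\mathbf 1)}. \tag{11}$$
When $H_+=H_-$, we have $[\mathbf 1,x]=\langle\mathbf 1,x\rangle$ for every $x$. As $s\le\sqrt n$, both intercept corrections are then $O_p(1)$. In cases (a) and (c), therefore,
$$\check\tau=\frac{[v,\epsilon]+O_p(s)}{[v,v]+O_p(s)}. \tag{12}$$

*Case (a).* Some term of the sum in (7) is at least $3\lambda/n$, so $t<1-n^{-5}$. The sum is at most 2, so $t>0$ on $\mathcal E$. Thus $T_g^+=\{i\in I_g^+:v_i=1\}$. Likewise, $T_g^-=\{i\in I_g^-:\epsilon_i=1\}$.

Put $N=n/(8G)$. By Chernoff's and Hoeffding's inequalities, uniformly in $g$,
$$|T_g^\pm|=(1+o_p(1))N,\qquad\sum_{i\in T_g^+}\epsilon_i=o_p(N),\qquad\sum_{i\in T_g^-}v_i=o_p(N).$$
Substituting in (10),
$$[v,\epsilon]=\frac{GN}2+o_p(n)=\frac n{16}+o_p(n),\qquad[v,v]=n-\frac{3GN}2+o_p(n)=\frac{13n}{16}+o_p(n).$$
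Now (12) gives the claim.

*Case (b).* The sets $T_g^+$ and the number $N$ are as in (a). Let $M_g=\max_{i\in I_g^-}\epsilon_i$. By (7), $T_g^-$ is nonempty, and each of its rows satisfies
$$M_g-\epsilon_i\le4\bar\lambda H_-+2n^{-5}=o(n^{-1/2}).$$

Given the second largest value in $I_g^-$, the largest is a Gaussian conditioned to exceed it. The Gaussian hazard rate at $x$ is at most $x_++1$. So the probability that $\mathcal E$ holds and these two values are within $n^{-1/2}$ of each other is $O(\sqrt{\log n/n})$. By a union bound over $g$, with high probability each $T_g^-$ consists of the maximizer alone.

Since $1/H_-=\sqrt{8N}$, uniformly in $g$,
$$\|w_g\|_2^2=(9+o_p(1))N,\qquad\langle w_g,\mathbf 1\rangle=(1+o_p(1))N,\qquad\langle w_g,v\rangle=(1+o_p(1))N.$$
Moreover,
$$\langle w_g,\epsilon\rangle=\sqrt{8N}\,M_g+\sum_{i\in T_g^+}\epsilon_i.$$
The sets $T_g^+$ described in (a) are independent of $\epsilon$, so $\sum_g|\sum_{i\in T_g^+}\epsilon_i|=O_p(G\sqrt N)$. Given $|I_g^-|=(2+o(1))N$, we have $\mathbb E|M_g-\sqrt{2\log N}|=O(1)$. Hence $\sum_gM_g=(1+o_p(1))G\sqrt{2\log N}$, and all $M_g$ are positive on $\mathcal E$.

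Put $E=\frac19G\sqrt{8N}\sqrt{2\log N}=\frac19\sqrt{ns\log N}$. By (10) and Lemma 3, up to factors $1+o_p(1)$,
$$B(v,\epsilon)=B(\mathbf 1,\epsilon)=E,\qquad B(v,v)=B(\mathbf 1,\mathbf 1)=\frac{8n}9,\qquad B(v,\mathbf 1)=-\frac n9.$$
To the same accuracy, the numerator of (11) is $9E/8$ and its denominator is $7n/8$. The claim follows because $\log N\sim\log(n/s)$.

*Case (c).* Now put $N=(n/s)^{1/(1+\alpha)}$, which grows at least as a power of $n$. There is $c_1>0$ such that $c_1\le\lambda H_\pm\le1/2$ throughout the range of penalties.

For fixed $a>0$, let $n_g(a)$ count the rows of $I_g^+$ with $v_i>1-a/N$. Its mean is of order $(n/s)(a/N)^\alpha=a^\alpha N$. By Chernoff's inequality, with high probability,
$$c_2a^\alpha N\le n_g(a)\le C_2a^\alpha N\quad\text{for all }g,$$
where $c_2$ and $C_2$ do not depend on $a$. We use finitely many values of $a$.

If $t\ge1-a/N$, the sum in (7) is at most $(2a/N)\,n_g(2a)\le C_2(2a)^{1+\alpha}$. This is below $3c_1$ for small $a$. If $t\le1-3a'/N$, the sum is at least $(a'/N)\,n_g(a')\ge c_2(a')^{1+\alpha}$. This exceeds 2 for large $a'$. Therefore
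$$a/N<1-t<3a'/N,\qquad n_g(a/2)\le|T_g^+|\le n_g(4a').$$
So $|T_g^+|$ is of order $N$, and $v_i=1-o(1)$ on $T_g^+$.

On $[0,1-a/(2N)]$ the density of $F_v$ is $O(n)$. The probability that two of the $v_i$ lie in this interval within $2n^{-5}$ of each other is thus $O(n^{-2})$. Outside this event, at most one $v_i$ is within $n^{-5}$ of $t$. Then $T_g^+$ consists of the $|T_g^+|$ rows of $I_g^+$ with the largest $v_i$.

Over all blocks there are at most $n$ sets of this form, and they are independent of $\epsilon$. Hoeffding's inequality and a union bound give, with high probability,
$$\Big|\sum_{i\in T_g^+}\epsilon_i\Big|\le C\sqrt{N\log n}=o(N)$$
for all blocks, penalties and solutions. It follows that $\sum_{i\in T_g^+}v_i\epsilon_i=o(N)$ as well. The same argument applies to $T_g^-$, with the errors exchanged. Thus
$$[v,\epsilon]=\langle v,\epsilon\rangle+\sum_g\frac{|T_g^+||T_g^-|}{|T_g^+|+|T_g^-|}+o(sN),\qquad[v,v]=\|v\|_2^2+O(sN).$$
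The sum over $g$ lies between two positive multiples of $sN$. Since $\langle v,\epsilon\rangle=O_p(\sqrt n)$ and $sN/n=(s/n)^{\alpha/(1+\alpha)}\to0$, the claim follows from (12). ∎

### A.4 The upper bound

We use two standard facts. Let $y=\tilde Wb^0+u+\gamma^0\mathbf 1$ with $S(b^0)\subset S$. Let $\hat b$ be a lasso solution in the standardized scale, and put $\phi=\tilde W(\hat b-b^0)$.

First, if (4) holds and $\|\tilde W^Tu\|_\infty\le n\lambda/2$, then [5]
$$\|\hat b-b^0\|_1\le Cs\lambda,\qquad\|\phi\|_2^2\le Cns\lambda^2. \tag{13}$$
The same holds for the lasso on $\tilde X$, with $S_1$ in place of $S$.

Second, the lasso fit is a 1-Lipschitz function of $y$. For almost every $y$, its Jacobian is the orthogonal projection $\Pi$ onto the span of the selected columns of $\tilde W$, and this span is the same for all solutions [11].

**Lemma 4.** *In the setting of Theorem 2, the rank $d$ of $\Pi$ satisfies $d\log p=O_p(n\chi_n)$ for each of the two lassos.*

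*Proof.* By (4), with high probability $\tilde W^T\tilde W/n$ has restricted eigenvalue at least $k_1$ at $S$. This event depends only on $W$, and it suffices for (13). We condition on such a $W$.

Write $u=\zeta+u'$ with $\zeta$ and $u'$ independent. For the treatment take $\zeta=v$. For the outcome, where $u=\epsilon+\tau v$, take $\zeta=\epsilon$. Under randomized selection, let $\zeta$ be the added noise.

For large $C_1$, both $\|\tilde W^Tu\|_\infty$ and $\|\tilde W^T\zeta\|_\infty$ are at most $n\lambda/2$ with probability at least $1-p^{-2}$. On that event, (13) gives $|\langle\zeta,\phi\rangle|\le Cns\lambda^2$. The Lipschitz property, together with (13) at $u=0$, always gives $\|\phi\|_2\le C\sqrt n+\|u\|_2$. By the Cauchy–Schwarz inequality, the complementary event contributes $O(n/p)=O(1)$ to the expectation. Hence
$$\mathbb E\langle\zeta,\phi\rangle\le Cns\lambda^2.$$

Let $f$ be the density of $\zeta_1$, and let $\kappa(x)=f(x)^{-1}\int_x^\infty yf(y)\,dy$ be its Stein kernel [9]. Integration by parts in each coordinate gives
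$$\mathbb E\sum_i\kappa(\zeta_i)\Pi_{ii}=\mathbb E\langle\zeta,\phi\rangle\le Cns\lambda^2.$$
For Gaussian $\zeta$ the kernel is a positive constant, so $\mathbb Ed\le Cns\lambda^2$.

For a law in $\mathcal F_\alpha$ we have $\kappa(x)\ge c(1-x^2)$. For $x\ge0$ this follows by direct integration. For $x<0$, centering first turns the integral into $\int_{-1}^x|y|f(y)\,dy$. Consequently $\mathbb P(\kappa(\zeta_1)\le t)\le Ct^\alpha$. Since $0\le\Pi_{ii}\le1$,
$$\mathbb Ed\le\frac1t\,\mathbb E\sum_i\kappa(\zeta_i)\Pi_{ii}+n\,\mathbb P(\kappa(\zeta_1)\le t)\le Cn\Big(\frac{s\lambda^2}t+t^\alpha\Big).$$
Take $t=(s\lambda^2)^{1/(1+\alpha)}$. In both cases, Markov's inequality finishes the proof. ∎

*Proof of Theorem 2.* Let $P^+$ project onto the span of $\mathbf 1$, the selected controls and the controls in $S$.

The intercept and the controls generate at most $p^j$ subspaces of dimension $j$. Conditionally on $W$, take a $1/2$-net of size at most $5^j$ in the unit sphere of each. The sub-Gaussian tail bound and a union bound show that, with high probability, the projections of $v$ and $\epsilon$ onto every such subspace have squared norm at most $Cj\log p$. By Lemma 4,
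$$\|P^+v\|_2^2+\|P^+\epsilon\|_2^2=O_p(n\chi_n).$$

Both lasso fits lie in the range of $P$. So (13) bounds $\|(I-P)W\pi\|_2^2$ and $\|(I-P)W(\beta+\tau\pi)\|_2^2$ by $Cns\bar\lambda^2\le Cn\chi_n$, with high probability. It follows that $(P^+-P)D$ and $(P^+-P)(Y-\tau D)$ both have squared norm $O_p(n\chi_n)$.

Writing $I-P=(I-P^+)+(P^+-P)$, we obtain
$$D^T(I-P)(Y-\tau D)=\langle v,\epsilon\rangle+O_p(n\chi_n),\qquad D^T(I-P)D=\|v\|_2^2+O_p(n\chi_n).$$
Since $\chi_n\to0$, dividing gives $R=O_p(\chi_n)$. ∎

### A.5 The debiased lasso

*Proof of Proposition 1.* By (1), there is a vector $\vartheta$ supported on $S_1$ with
$$\tilde X\vartheta=\hat\sigma_1(v-\bar v\mathbf 1)/\sigma_v^2,$$
where $\bar v$ is the mean of $v$. With high probability, $\hat\sigma_1$ lies between two positive constants. By (4), $\|\vartheta\|_1=O_p(\sqrt s)$.

The first coordinate of $\tilde\Sigma_n\vartheta$ is $1+O_p(n^{-1/2})$. Since $v$ is sub-Gaussian and independent of $W$, the other coordinates are at most $C\sqrt{\log p/n}$ in absolute value with high probability. Hence $\|\tilde\Sigma_n\vartheta-e_1\|_\infty\le\lambda_M/2$ with high probability.

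On this event, the objective defining $\hat\theta$, evaluated at any $\theta$, exceeds its value at $\vartheta$ by at least
$$\frac1{2n}\|\tilde X(\theta-\vartheta)\|_2^2+\frac{\lambda_M}2\|\theta\|_1-\frac{3\lambda_M}2\|\vartheta\|_1.$$
So $\hat\theta$ exists and $\|\tilde X(\hat\theta-\vartheta)\|_2^2/n\le3\lambda_M\|\vartheta\|_1=o_p(1)$. Its KKT conditions give $\|\tilde\Sigma_n\hat\theta-e_1\|_\infty\le\lambda_M$. Combining this with (13) and the independence of $\epsilon$ and $X$,
$$\sqrt n(\hat\tau^u-\tau)=\frac{\hat\theta^T\tilde X^T\epsilon}{\hat\sigma_1\sqrt n}+O_p(\sqrt n\,s\lambda\lambda_M)=\frac{\langle v,\epsilon\rangle}{\sigma_v^2\sqrt n}+o_p(1).$$
The central limit theorem concludes the proof. ∎
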